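# Optimal Outlier Robustness in Polynomial Time with Categorical Covariates, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a fixed number of slopes in a linear model with $d$ categorical controls that have $p$ levels in total, when an adversary replaces a share $\tau$ of the $n$ observations. Suppose the errors are independent and tight, and the regressors of interest are additive in the controls up to i.i.d. integrable terms that are independent of the errors. Let $q$ be the largest probability that these terms give to a hyperplane. No estimator is bounded for $\tau>(1-q)/2$. We construct a polynomial time estimator that, suitably tuned, is bounded for any $\tau<(1-q)/2$ and any pattern of category membership, if $d=2$ and $p=o(n)$, or if $d=3$ and $p^{3/2}\sqrt{\log p}=o(n)$. With symmetric errors it attains the minimax rate $\tau+n^{-1/2}$. Under a standard conjecture on planted constraint satisfaction, the exponent $3/2$ cannot be lowered. Below it, there are designs where the statistical limit is $1/2$, but polynomial time estimators tolerate at most $1/3$ for $d\ge3$ and at most $4/(d-4)$ for $d\ge17$. For arbitrary regressors they tolerate no positive share even when $d=2$, assuming the Unique Games Conjecture and P $\ne$ NP.

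## 1 Introduction

Categorical controls in applied work often have thousands of levels. Wages are regressed on worker and firm effects, test scores on pupil and teacher effects, and panel outcomes on unit and period effects. Only a few slopes are of interest. We ask how many outliers an estimator of these slopes can withstand if it has to be computed in polynomial time.

Hao and Nielsen (2026) show that Least Trimmed Squares (LTS; Rousseeuw, 1984) can remain bounded for a sub-coefficient while the coefficients on categorical controls break down. Their condition involves only the hyperplanes that matter for that sub-coefficient. The guarantee concerns the exact LTS solution, and exact algorithms take time exponential in the number of regressors (Meng et al., 2026). They also point out that finding the largest hyperplane is NP-hard. It is therefore unclear whether this robustness is available when the controls have many levels.

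We find that the answer depends on the number $d$ of controls. Suppose the errors are independent and tight, and the regressors of interest have i.i.d. idiosyncratic variation with largest hyperplane probability $q$. The statistical limit on the share $\tau$ of outliers is then $(1-q)/2$, which is $1/2$ for continuous regressors. We reach this limit in polynomial time with two controls when $p=o(n)$, and with three when $p^{3/2}\sqrt{\log p}=o(n)$. No balance or connectivity is required. Outliers may have arbitrary responses, regressors and category labels. With symmetric errors, the estimation error is of the minimax order $\tau+n^{-1/2}$.

Our approach has two features. First, we never estimate the effects of the controls. We replace the number of observations that they can fit by a semidefinite upper bound. Evaluated on the design, this gives a computable version of the hyperplane condition. Second, we take the centre of mass of the slopes that fit well. The criterion is symmetric in distribution around the true slope, which turns boundedness into the optimal rate.

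We then show that the restrictions reflect computational barriers. Under a conjecture on planted constraint satisfaction, three controls and $n$ of order $p^{\kappa}$ with $1<\kappa<3/2$ reduce the polynomial time limit from $1/2$ to at most $1/3$. With many controls it is at most $4/(d-4)$. Under the Unique Games Conjecture and P $\neq$ NP, the limit for arbitrary regressors is zero already with two controls.

The statistical limit goes back to breakdown point theory (Müller, 1995; Mili and Coakley, 1996; Davies and Gather, 2005). Maronna and Yohai (2000) and Koller and Stahel (2017) give practical algorithms for categorical regressors, without polynomial time guarantees as the number of levels grows. Bramati and Croux (2007) and Aquaro and Čížek (2013) treat a single set of fixed effects. General polynomial time methods (Bakshi and Prasad, 2021) have guarantees that deteriorate with the kurtosis of the regressors, which is at least of order $p$ here.

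Several tools are borrowed. The relaxation is a version of that of Bandeira et al. (2015). Grothendieck's inequality is used as in Guédon and Vershynin (2016), and Kolla et al. (2011) study related two-variable equations with random constraints on arbitrary graphs. Our bound for three controls adapts arguments of Abascal et al. (2021) and Hsieh et al. (2023). The exponent $3/2$ is familiar from tensor completion (Barak and Moitra, 2016). Successive halving of the scale is used in phase estimation (Kimmel et al., 2015), and averaging a criterion recalls Chernozhukov and Hong (2003).

Section 2 defines the estimator. Section 3 gives its properties and the statistical limits. Section 4 gives the computational limits, and Section 5 concludes. Proofs are in the appendix.

## 2 The estimator

### 2.1 Model

The clean sample satisfies
$$y_i=x_i'\beta+g_i'\alpha+\varepsilon_i,\qquad i=1,\dots,n.$$
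Here $x_i\in\mathbb R^k$, and $g_i\in\{0,1\}^p$ is a *dummy vector*, selecting one level from each of $d\ge2$ categorical covariates. The numbers $k$ and $d$ are fixed. Write $X$ for the matrix with rows $x_i'$ and $|\cdot|$ for the Euclidean norm or cardinality. A vector with entries $g_i'a$ is called *additive*. Constant vectors are additive.

We observe $(y_i^*,x_i^*,g_i^*)$, which equals $(y_i,x_i,g_i)$ for $i$ in a set $\zeta_\circ$ with $|\zeta_\circ|\ge(1-\tau)n$. The set $\zeta_\circ$ and the remaining rows may be chosen after seeing the clean sample, and those rows may use new levels. The labels, the contamination and $p,\tau,\alpha,\beta$ may all depend on $n$. Asymptotic statements hold along every such sequence and are in that sense uniform.

### 2.2 A relaxed count of fitted observations

Fix an integer $J\ge2$ and define the Fejér kernel
$$K(r)=\Big|\frac1J\sum_{j=0}^{J-1}e^{\mathrm ijr/J}\Big|^2=\sum_{|j|<J}\kappa_je^{\mathrm ijr/J},\qquad \kappa_j=\frac{J-|j|}{J^2}.$$
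It is even and 1-Lipschitz, has period $2\pi J$, and satisfies $0\le K\le K(0)=1$. Also $K(r)\le\pi^2/r^2$ for $|r|\le\pi J$. A smooth version of the share of a vector $r$ that the controls can fit is
$$\Phi^0(r)=\max_{a\in\mathbb R^p}n^{-1}\sum_{i=1}^nK(r_i-g_i'a).$$

We relax this maximum. Let $\mathcal G$ be the set of vectors in $\mathbb Z^p$ with $\ell_1$-norm at most $\lceil d/2\rceil$. A *pseudo-fit* consists of complex functions $Z_1,\dots,Z_{J-1}$ on $\mathcal G-\mathcal G$ and a probability measure $\mu_g$ on $\mathbb R$ for each possible dummy vector $g$, such that for $1\le j<J$:

- (P1) $Z_j(0)=1$, and the matrix $[Z_j(g-h)]_{g,h\in\mathcal G}$ is Hermitian positive semidefinite.
- (P2) $Z_j(g)=\int e^{\mathrm ija/J}\mu_g(da)$ for each dummy vector $g$.

Define
$$\Phi(r)=\max_{\text{pseudo-fits}}\ n^{-1}\sum_{i=1}^n\int K(r_i-a)\,\mu_{g_i}(da).$$
Each $a\in\mathbb R^p$ gives a pseudo-fit with $Z_j(g)=e^{\mathrm ijg'a/J}$, so $\Phi^0\le\Phi\le1$. Lemma A.1 shows that $\Phi$ is the value of a semidefinite program of polynomial size. Write $\Phi^*$ for the same function formed with the observed labels.

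### 2.3 The algorithm

The criterion for a slope $b$ at scale $s$ is
$$f_s(b)=\Phi^*\{(y^*-X^*b)/s\}.$$
The user chooses $J$, a radius $\rho>0$ and a level $\lambda\in(0,1)$. The level plays the role of the retained share $h/n$ in LTS. Scales are of the form $2^l$ with $l\in\mathbb Z$, and $N=\lceil\sqrt n\rceil$.

**Algorithm 1.**

1. Let $s_0$ be the smallest scale that is at least $n(1+\max_i|y_i^*|)$. Set $s=s_0$ and $c=0$.
2. For each $b\in(s/N)\mathbb Z^k$ with $|b-c|\le3\rho s$, compute $f_s(b)$ to within $1/n$. Let $w_s(b)$ be the positive part of the computed value minus $\lambda$. Let $M_s=N^{-k}\sum_bw_s(b)$.
3. If $M_s=0$, go to step 4. Otherwise set $b_s=\sum_bb\,w_s(b)/\sum_bw_s(b)$ and $c=b_s$. Halve $s$, and return to step 2 if $s\ge1/n$.
4. Return $\hat\beta=b_{\hat s}$, where $\hat s$ maximises $M_s/\sqrt s$. Return zero if no $b_s$ was formed.

The algorithm solves $O\{n^{k/2}\log(ns_0)\}$ semidefinite programs. For fixed $d,k,J,\rho$, its running time is polynomial in the length of the input.

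## 3 Boundedness and rate

### 3.1 A first boundedness result

Let $\mathcal A=\{\delta\in\mathbb R^k:\rho\le|\delta|\le5\rho\}$ and define the relaxed hyperplane share
$$\bar F=\sup_{\delta\in\mathcal A}\Phi(X\delta).$$
If $x_i'\delta=g_i'a$ for a share $F$ of the observations and some $\delta\ne0$, then $F\le\bar F$. Thus $\bar F$ bounds the hyperplane share that Hao and Nielsen (2026) use for the sub-coefficient $\beta$. The first result is deterministic.

**Assumption 1.** There are $\eta>0$, $B\ge1$, $\sigma\in[1/n,n]$ and a $p\times k$ matrix $\Gamma$ such that

- (i) $\bar F+\tau+2\eta\le\lambda\le1-\tau-4\eta$;
- (ii) $n^{-1}\sum_{i\in\zeta_\circ}\min(1,|\varepsilon_i|/\sigma)\le\eta$;
- (iii) $n^{-1}\sum_{i\in\zeta_\circ}|x_i-\Gamma'g_i|\le B$.

**Theorem 1.** *Suppose Assumption 1. There are $C$ and $n_0$, depending only on $k,\rho,\eta,B$, such that $|\hat\beta-\beta|\le C\sigma$ for $n\ge n_0$.*

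Clean rows outside $\zeta_\circ$ enter only through $\bar F$, so we may take their regressors and labels to be the observed ones. The supremum may also be restricted to an $n^{-1/2}$-net of $\mathcal A$ (Remark A.1). Given $\tau$, condition (i) can therefore be checked from the data in polynomial time.

### 3.2 The rate of convergence

**Assumption 2.** The $g_i$ are non-random and the pairs $(x_i,\varepsilon_i)$ are independent across $i$. The errors are uniformly tight. For some non-random $\Gamma$, the sequence $n^{-1}\sum_iE|x_i-\Gamma'g_i|$ is bounded.

Let $\bar\tau=\limsup\tau$ and
$$Q_n=\sup_{0<s\le\infty}\ \sup_{\delta\in\mathcal A}E\,\Phi(\varepsilon/s-X\delta).$$

**Theorem 2.** *Suppose Assumption 2 and $\limsup Q_n+\bar\tau<\lambda<1-\bar\tau$. Then $\hat\beta-\beta=O_p(1)$. If also each $\varepsilon_i$ is symmetric about zero given $x_i$, then*
$$\hat\beta-\beta=O_p(\tau+n^{-1/2}).$$

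The rate contains no term in $p$. The number of levels matters only through the condition on $Q_n$. To evaluate that condition, define
$$\Delta_n=\begin{cases}5\,(p/n)^{1/2}&d=2,\\ C_3\,(p^{3/2}\sqrt{\log p}/n)^{1/8}&d=3,\\ 8\,(p^{\lceil d/2\rceil}/n)^{1/2}&d\ge4,\end{cases}$$
where $C_3$ is an absolute constant.

**Proposition 3.1.** *For any non-random labels and independent $r_1,\dots,r_n$,*
$$E\,\Phi(r)\le\max_{\text{pseudo-fits}}n^{-1}\sum_{i=1}^n\int EK(r_i-a)\,\mu_{g_i}(da)+\Delta_n.$$

**Example 3.1** (Fixed regressors). Let $X$ be non-random, as with staggered adoption of a policy, and let the errors be i.i.d. For $r=\varepsilon/s-X\delta$, the maximum in Proposition 3.1 is at most $E\,\Phi(\varepsilon_1\mathbf 1/s-X\delta)=\Phi(X\delta)$, by Lemma A.1(i). Hence $Q_n\le\bar F+\Delta_n$.

### 3.3 Imposing structure on the regressors

We now show that the relaxation loses at most $\Delta_n$ when the regressors have idiosyncratic variation.

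**Assumption 3.** The $g_i$ are non-random, and $x_i=\Gamma'g_i+\xi_i$ for a non-random $\Gamma$. The $\xi_i$ are i.i.d. with a fixed integrable law and are independent of the errors. The errors are independent and uniformly tight. Let
$$q=\sup_{\delta\ne0,\ a\in\mathbb R}P(\xi_1'\delta=a).$$

**Theorem 3.** *Suppose Assumption 3.*

*(a) Let $q+\bar\tau+\limsup\Delta_n<\lambda<1-\bar\tau$. There are $\rho$ and $J$, depending only on the law of $\xi_1$ and the margin in the first inequality, for which Algorithm 1 gives $\hat\beta-\beta=O_p(1)$. If the errors are symmetric about zero, then $\hat\beta-\beta=O_p(\tau+n^{-1/2})$.*

*(b) For any $d$, let $p=o(n)$ and $q+\bar\tau<\lambda<1-\bar\tau$. The same conclusions hold if the algorithm uses $\Phi^0$ in place of $\Phi$, in which case no bound on the running time is claimed.*

If $\Delta_n\to0$, the level $\lambda=(1+q)/2$ is admissible for every $\bar\tau<(1-q)/2$. Neither this threshold nor the rate can be improved.

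**Proposition 3.2.** *Suppose Assumption 3 and consider any estimator.*

*(a) If $\liminf\tau>(1-q)/2$, then for every $C$ there are parameters and contaminations with $\liminf P(|\hat\beta-\beta|>C)\ge1/2$.*

*(b) If the errors are standard normal and $E|\xi_1|^2<\infty$, there is $c>0$ such that $P\{|\hat\beta-\beta|\ge c(\tau+n^{-1/2})\}\ge1/4$ for some parameters and contamination.*

**Example 3.2** (Two controls). Let $d=2$ and $p=o(n)$. If $\xi_1$ has a density, any share of outliers below $1/2$ is tolerated. For a binary treatment assigned by fair coin tosses, $q=1/2$ and the limit is $1/4$. If $p/n$ is constant, the tolerated share is reduced by at most $2.5\sqrt{p/n}$ and the rate is unchanged.

## 4 Computational limits

### 4.1 Three or more controls

Theorem 3(b) shows that $p=o(n)$ is statistically sufficient for any $d$. We show that it is not computationally sufficient, under the following assumption. Write $\oplus$ for addition modulo 2.

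Let $\pi$ be a law on $\{0,1\}^r$. Draw independent uniform secrets $A^1,\dots,A^r\in\{0,1\}^m$. A *planted clause* consists of a uniform $(u_1,\dots,u_r)\in\{1,\dots,m\}^r$ and the bits
$$c=(A^1_{u_1},\dots,A^r_{u_r})\oplus b,$$
with a fresh $b\sim\pi$. In a *null clause*, $c$ is uniform.

**Assumption 4.** Let $1<\kappa<3/2$, and let $\pi$ have full support and uniform two-dimensional marginals. For every randomised polynomial time test, the probabilities of accepting $\lfloor m^\kappa\rfloor$ planted clauses and $\lfloor m^\kappa\rfloor$ null clauses differ by $o(1)$.

This is the partite form of the usual hardness conjecture for planted constraint satisfaction. Feldman et al. (2018) prove corresponding lower bounds for statistical query algorithms. Noisy three-variable parity equations are a special case (Feige, 2002; Alekhnovich, 2003). Real inputs are read to polynomially many bits.

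**Theorem 4.** *Suppose Assumption 4. Let $k=1$, and let $x_i\sim U[0,1]$ and $\varepsilon_i\sim U[-1/2,1/2]$ all be independent. Fix $1<\kappa<3/2$ and suppose either*

*(a) $d\ge3$ and $\tau>1/3$, or*

*(b) $d\ge17$ and $\tau>4/(d-4)$.*

*For every randomised polynomial time estimator and every $C$, there are designs with $n=\lfloor m^\kappa\rfloor$ and $p=O(m)$, parameters, and contaminations of at most $\tau n$ responses, such that*
$$\liminf_{m\to\infty}P(|\hat\beta-\beta|>C)\ge1/2.$$
*Part (a) uses only the parity case of Assumption 4.*

These samples satisfy Assumption 3 with $q=0$, and $p=o(n)$. Their statistical limit is thus $1/2$. For three controls, Theorems 3(a) and 4(a) show that $3/2$ is the exact exponent at which this limit becomes attainable in polynomial time on all designs.

### 4.2 Arbitrary regressors

With two controls, the idiosyncratic variation cannot be replaced by the hyperplane condition alone. For scalar regressors let $F=\max_an^{-1}|\{i:x_i=g_i'a\}|$.

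**Theorem 5.** *Suppose the Unique Games Conjecture (Khot, 2002) and P $\ne$ NP. For every $\tau>0$ there is $B$ such that no deterministic polynomial time estimator has uniformly bounded error over the following samples: $d=2$, $k=1$, all errors are zero, the regressors are integers with $|x_i|\le B$, $F\le\tau$, $p\le\tau n$, and at most $\tau n$ responses are altered.*

For $\tau<1/4$, LTS with $h=\lceil n/2\rceil$ returns $\beta$ exactly on all these samples, since it fits more than $Fn$ good observations exactly. A proof of the Unique Games Conjecture was announced in 2026 (see Xie, 2026). We keep it as a hypothesis.

## 5 Conclusion

For regressors with i.i.d. idiosyncratic variation, the optimal outlier threshold is attainable in polynomial time with two categorical controls when $p=o(n)$, and with three when $p^{3/2}\sqrt{\log p}=o(n)$. With symmetric errors, so is the minimax rate. Under the stated complexity assumptions, the exponent $3/2$ is sharp and the condition on the regressors cannot be dropped.

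The number of slopes is fixed throughout, the semidefinite programs are large, and we have not derived a limit distribution. We do not know whether the loss of order $\sqrt{p/n}$ with two controls is necessary. The exact polynomial time limit for three controls below the exponent $3/2$ also remains open.

# Appendix

## A Proofs

### A.1 Properties of the relaxation

**Lemma A.1.** *(i) $\Phi(0)=1$ and $\Phi(-r)=\Phi(r)$. Adding an additive vector to $r$ does not change $\Phi(r)$.*

*(ii) If two sets of labels agree for $i\in\zeta$, the corresponding functions satisfy*
$$|\Phi(r)-\Phi^*(r^*)|\le1-|\zeta|/n+n^{-1}\sum_{i\in\zeta}\min(1,|r_i-r_i^*|).$$

*(iii) $\Phi(r)$ can be computed to within $1/n$ in polynomial time.*

*Parts (i) and (ii) also hold for $\Phi^0$.*

*Proof.* (i) Conjugating each $Z_j$ and reflecting each $\mu_g$ maps the pseudo-fits onto themselves. So does multiplying $Z_j(g)$ by $e^{\mathrm ijg'a/J}$ and shifting $\mu_g$ by $g'a$. Finally, $\Phi(0)\ge\Phi^0(0)=1$.

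(ii) Unused levels do not affect $\Phi$. A pseudo-fit can be restricted to fewer levels. It can also be extended, by setting $Z_j(g)=0$ and taking $\mu_g$ uniform on $[0,2\pi J)$ whenever $g$ involves a new level. The matrix in (P1) is then block diagonal, and its blocks are principal submatrices of the old matrix. We may thus use the same pseudo-fits for both samples. For a given pseudo-fit, each summand lies in $[0,1]$ and is 1-Lipschitz in $r_i$. The same argument applies to $\Phi^0$.

(iii) We have
$$\int K(r_i-a)\mu_{g_i}(da)=\kappa_0+\sum_{j=1}^{J-1}2\kappa_j\operatorname{Re}\{e^{-\mathrm ijr_i/J}Z_j(g_i)\}.\tag{1}$$
Put $Z_0=1$ and $Z_{-j}=\bar Z_j$. By the Carathéodory–Toeplitz theorem, a measure satisfying (P2) exists if and only if $[Z_{j-l}(g)]_{0\le j,l<J}$ is positive semidefinite. This gives a semidefinite program of size $p^{O(d)}$, where at most $dn$ levels are needed. Its feasible set is bounded. At $Z_j(g)=\mathbb I\{g=0\}$ all constraint matrices are identities, so the set contains a ball of inverse polynomial radius. The ellipsoid method applies (Grötschel et al., 1988). □

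### A.2 Proof of Theorem 1

*1. Bounds on the criterion.* For $i\in\zeta_\circ$, the scaled residual at $b=\beta+s\delta$ is $\varepsilon_i/s-x_i'\delta+g_i'\alpha/s$. Compare it first with $-x_i'\delta$ and then with $-g_i'\Gamma\delta$. For all real $s\ge\sigma$, Lemma A.1 and Assumption 1 give
$$f_s(\beta+s\delta)\le\bar F+\tau+\eta\le\lambda-\eta\qquad\text{for }\delta\in\mathcal A,\tag{2}$$
$$f_s(\beta+s\delta)\ge1-\tau-\eta-B|\delta|\ge\lambda+2\eta\qquad\text{for }|\delta|\le\eta/B.\tag{3}$$
In particular $\eta/B<\rho$. Put $h=\eta/(B\sqrt k)$, and take $n$ so large that $1/n\le\eta$ and $hN\ge1$.

*2. The starting point.* Suppose $|\beta|>\rho s_0$, and put $s=|\beta|/\rho$. Then $s>s_0\ge\sigma$, so (2) gives $f_s(0)<\lambda$. But Lemma A.1 gives $f_s(0)\ge1-\max_i|y_i^*|/s\ge1-1/n>\lambda$. Hence $|\beta|\le\rho s_0$.

*3. Scales above $\sigma$.* Suppose the algorithm reaches $s\ge\sigma$ with $|c-\beta|\le2\rho s$. The search region then contains the ball of radius $\rho s$ around $\beta$ and lies within the ball of radius $5\rho s$. By (2), all weights outside the smaller ball vanish. By (3), at least $(hN)^k$ lattice points have weight at least $\eta$. Therefore
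$$M_s\ge c_0:=\eta h^k,\qquad|b_s-\beta|\le\rho s.\tag{4}$$
The hypothesis then holds at $s/2$. By induction, (4) holds down to the smallest scale $s_*\ge\sigma$, and $s_*<2\sigma$.

*4. Conclusion.* Below $s_*$ we have $|b_s-b_{2s}|\le3\rho s$, so $|b_s-\beta|\le4\rho s_*$. At every scale, $M_s\le C_0:=(6\rho+1)^k$. The choice of $\hat s$ gives
$$M_{\hat s}\ge c_0(\hat s/s_*)^{1/2},\qquad\hat s\le(C_0/c_0)^2s_*.\tag{5}$$
Thus $|\hat\beta-\beta|\le2\rho\sigma\max\{4,(C_0/c_0)^2\}$. □

**Remark A.1.** If $\bar F$ is a maximum over an $n^{-1/2}$-net of $\mathcal A$, compare instead with $-X\delta^\dagger$ for a nearest net point $\delta^\dagger$. By Assumption 1(iii) and additive invariance, this adds $Bn^{-1/2}$ to (2). The proof is unchanged once $Bn^{-1/2}+1/n\le\eta$.

### A.3 Proof of Theorem 2

Write $\phi_s(\delta)=\Phi(\varepsilon/s-X\delta)$, which depends only on the clean sample. By Lemma A.1, the computed value of $f_s(\beta+s\delta)$ is within $\tau+1/n$ of $\phi_s(\delta)$. Changing one clean observation changes $\phi_s(\delta)$ by at most $1/n$.

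*1. Construction of $\Omega_n$.* Choose $\eta>0$ with $Q_n+\tau+4\eta\le\lambda\le1-\tau-4\eta$ for large $n$. By tightness, choose a constant $\sigma\ge1$ with $E\min(1,|\varepsilon_i|/\sigma)\le\eta/2$ for all $i$ and $n$. Let $\Omega_n$ be the event on which

- $n^{-1}\sum_{i=1}^n\min(1,|\varepsilon_i|/\sigma)\le\eta$ and $n^{-1}\sum_{i=1}^n|x_i-\Gamma'g_i|\le B$;
- $\phi_s(\delta)\le Q_n+\eta$ for all $\delta$ in a fixed finite $\eta/B$-net of $\mathcal A$, for $s=\infty$ and for all scales in $[1/n,\sigma]$.

The second requirement involves $O(\log n)$ inequalities. By McDiarmid's inequality, each fails with probability at most $e^{-2n\eta^2}$. With the Chebyshev and Markov inequalities, $\liminf P(\Omega_n)$ is arbitrarily close to one for large $B$.

On $\Omega_n$, each $\phi_s$ is $B$-Lipschitz, so $\phi_s\le Q_n+2\eta$ on $\mathcal A$ for the listed $s$. The case $s=\infty$ shows that Assumption 1 holds. Theorem 1 then gives $\hat\beta-\beta=O_p(1)$.

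*2. Deterministic analysis on $\Omega_n$.* For $s>\sigma$ we have $\phi_s\le\bar F+\eta$ on $\mathcal A$. Thus $\phi_s\le\lambda-\tau-\eta$ on $\mathcal A$ at every scale $s\ge1/n$. The induction in part 3 of the previous proof therefore continues until the algorithm stops. At each visited scale, the search region contains the ball of radius $\rho s$ around $\beta$, and the weights vanish outside it.

Define
$$\psi_s(\delta)=\{\phi_s(\delta)-\lambda\}_+\,\mathbb I\{|\delta|\le\rho\},\qquad I_s=\int\delta\,\psi_s(\delta)\,d\delta.$$
The function $\psi_s$ is $B$-Lipschitz on $\mathbb R^k$, because it vanishes at $|\delta|=\rho$. Now $M_s(b_s-\beta)/s$ equals $N^{-k}\sum\delta\,w_s(\beta+s\delta)$, where $\delta$ runs over a shifted lattice with spacing $1/N$ in that ball. Replacing the weights by $\psi_s$ costs at most $C(\tau+1/n)$. Replacing the sum by the integral costs at most $C/N$. Here and below, $C$ does not depend on $n$ or $s$. Hence
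$$|b_s-\beta|\le(s/M_s)\{|I_s|+C(\tau+n^{-1/2})\}.$$
Combining with (5),
$$|\hat\beta-\beta|\le c_0^{-1}\sum_{s\le(C_0/c_0)^2s_*}(ss_*)^{1/2}\{|I_s|+C(\tau+n^{-1/2})\},\tag{6}$$
where the sum runs over a non-random set of scales.

*3. Symmetry.* Changing the sign of $\delta$ in the integral gives, on the whole probability space,
$$|I_s|\le\frac\rho2\int_{|\delta|\le\rho}|\phi_s(\delta)-\phi_s(-\delta)|\,d\delta.$$
By Lemma A.1(i), $\phi_s(-\delta)=\Phi(-\varepsilon/s-X\delta)$. With symmetric errors this has the same law as $\phi_s(\delta)$. By the Efron–Stein inequality, both have variance at most $1/n$. Thus $E|I_s|\le Cn^{-1/2}$ uniformly in $s$. The weights in (6) form a convergent geometric series, so the right-hand side has expectation $O(\tau+n^{-1/2})$. □

### A.4 Proof of Proposition 3.1

Use (1), and split each $e^{-\mathrm ijr_i/J}$ into its mean and a centred part. Since $\sum_{j\ge1}2\kappa_j\le1$, the proposition follows from the next lemma.

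**Lemma A.2.** *Let $\omega_i=e^{\mathrm i\theta_i}-Ee^{\mathrm i\theta_i}$ for independent real $\theta_i$. Then*
$$E\max_Z\operatorname{Re}\sum_{i=1}^n\omega_iZ(g_i)\le n\Delta_n,$$
*where $Z$ ranges over the functions satisfying (P1).*

*Proof.* By (P1), there are complex unit vectors $z(g)$, $g\in\mathcal G$, with $Z(g-h)=\langle z(g),z(h)\rangle$.

*1. Splitting a dummy vector in two.* Suppose $g_i=a_i+c_i$ for $i\in I$, with $a_i,c_i\in\mathcal G$. Let $p'$ be the number of distinct $a_i$ plus the number of distinct $c_i$. Then $Z(g_i)=\langle z(a_i),z(-c_i)\rangle$. Its real part and its imaginary part are each a real inner product of a unit vector depending on $a_i$ with one depending on $c_i$.

Grothendieck's inequality, whose constant is below 1.8, gives
$$\sum_{i\in I}\operatorname{Re}\omega_i\operatorname{Re}Z(g_i)\le1.8\max_{\chi,\chi'}\sum_{i\in I}\operatorname{Re}\omega_i\,\chi(a_i)\chi'(c_i),$$
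where $\chi,\chi'$ take values $\pm1$. There are $2^{p'}$ sums on the right. Their terms are independent, centred and confined to intervals of length two. By Hoeffding's lemma, the expected maximum is at most $(2np'\log2)^{1/2}$. The imaginary parts are treated in the same way, so
$$E\max_Z\operatorname{Re}\sum_{i\in I}\omega_iZ(g_i)\le5(np')^{1/2}.\tag{7}$$
For $d=2$ we can take $p'\le p$, and for $d\ge4$ we can take $p'\le2p^{\lceil d/2\rceil}$. This proves these cases.

*2. Forming blocks when $d=3$.* Write $g_i=e_{u_i}+e_{v_i}+e_{w_i}$ with unit vectors $e_u$. Put $R=n/(p^{3/2}\sqrt{\log p})$. We may assume $R\ge1$, since $|\omega_i|\le2$. Let
$$L=\lceil R^{1/4}\rceil,\qquad t=\lceil R^{1/4}\sqrt{p\log p}\rceil.$$
Remove the rows whose pair $(u_i,w_i)$ occurs more than $L$ times. Then do the same for $(v_i,w_i)$. By (7) with $p'\le n/L+p$, each removed set contributes $O(nR^{-1/8})$.

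For each $w$, the remaining pairs $(u_i,v_i)$ form a bipartite multigraph of maximal degree at most $L$. By König's edge colouring theorem, it splits into at most $L$ matchings. Cut each matching into blocks of exactly $t$ rows and discard the remainder. At most $Lpt\le4nR^{-1/2}$ rows are discarded, and each contributes at most 2. There are at most $n/t$ blocks. Within a block, $w_i$ is constant, the $u_i$ are distinct and the $v_i$ are distinct.

*3. The sum over blocks.* For a block $b$,
$$\Big|\sum_{i\in b}\omega_iZ(g_i)\Big|^2\le\Big|\sum_{i\in b}\omega_iz(e_{u_i}+e_{v_i})\Big|^2\le4t+\sum_{i\ne j\in b}\omega_i\bar\omega_j\big\langle z(e_{u_i}-e_{u_j}),z(e_{v_j}-e_{v_i})\big\rangle.$$
Let $A_b$ be the $p^2\times p^2$ matrix with entry $\omega_i\bar\omega_j$ in row $(u_i,u_j)$ and column $(v_j,v_i)$, for $i\ne j\in b$. The $A_b$ are independent and centred. Each has at most one entry in any row or column.

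For a row or column $a$, let $D_a$ be the number of blocks that use it. Put $\bar D=nt/p^2\ge R\log p$. The sum of $D_a+\bar D$ over rows, or over columns, is at most $2nt$. Form $\tilde A_b$ by dividing every row and every column $a$ of $A_b$ by $(D_a+\bar D)^{1/2}$, and let $\tilde A=\sum_b\tilde A_b$. The sum over all blocks of the off-diagonal terms above is then at most $2nt\|\tilde A\|$. By Cauchy–Schwarz over the blocks, their total contribution is at most
$$(n/t)^{1/2}(4n+2nt\|\tilde A\|)^{1/2}=n(4/t+2\|\tilde A\|)^{1/2}.$$

We have $\|\tilde A_b\|\le4/\bar D$. The matrices $\sum_bE\tilde A_b\tilde A_b^*$ and $\sum_bE\tilde A_b^*\tilde A_b$ are diagonal, with entries at most $16/\bar D$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
$$E\|\tilde A\|\le\{32\log(2p^2)/\bar D\}^{1/2}+4\log(2p^2)/(3\bar D)=O(R^{-1/2}).$$
Since $t\ge R^{1/4}$, Jensen's inequality bounds the expected contribution of the blocks by $O(nR^{-1/8})$. □

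### A.5 Proof of Theorem 3

*1. Strips approach hyperplanes.* We claim that $\sup_{|\delta|=1,a}P(|\xi_1'\delta-a|\le t)\to q$ as $t\downarrow0$. Hao and Nielsen (2026, Proposition 3.1) give a more general statement of this kind. If the claim fails, there are $t_l\downarrow0$ and $(\delta_l,a_l)$ with probabilities at least some $q'>q$. The $a_l$ are bounded by tightness, so a subsequence converges to some $(\delta,a)$. Any point in infinitely many of the corresponding strips satisfies $\xi'\delta=a$. The reverse Fatou lemma gives $P(\xi_1'\delta=a)\ge q'$, a contradiction.

*2. Choice of $\rho$ and $J$.* Given $\eta>0$, put $T=\pi(3/\eta)^{1/2}$. Then $K(r)\le\eta/3$ unless $r$ is within $T$ of $2\pi J\mathbb Z$. By part 1, choose $\rho$ such that $P(|\xi_1'\delta-a|\le T)\le q+\eta/3$ for all $|\delta|\ge\rho$ and all $a$. Then choose $J$ such that $5\rho|\xi_1|+T<\pi J$ with probability at least $1-\eta/3$.

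On that event, for $\delta\in\mathcal A$, a point of $2\pi J\mathbb Z$ within $T$ of $\xi_1'\delta+a$ has distance less than $\pi J$ from $a$. There is at most one such point, and it is non-random. Hence
$$\sup_{\delta\in\mathcal A,\,a}EK(\xi_1'\delta+a)\le q+\eta.$$
Conditioning on $\varepsilon_i$ gives $EK(\varepsilon_i/s-x_i'\delta-a)\le q+\eta$ for all $i,s,a$ and $\delta\in\mathcal A$.

*3. Conclusion.* Proposition 3.1 gives $Q_n\le q+\eta+\Delta_n$. Part (a) follows from Theorem 2 with $\eta$ small.

For (b), the proofs of Theorems 1 and 2 use only Lemma A.1(i) and (ii), so they apply to $\Phi^0$. Reduce each coordinate of $a$ modulo $2\pi J$ and round it down to a multiple of $\eta/d$. This changes each summand of $\Phi^0$ by at most $\eta$, and leaves $e^{O(p)}$ vectors. Hoeffding's lemma gives $Q_n\le q+2\eta+O\{(p/n)^{1/2}\}$. □

### A.6 Proof of Proposition 3.2

Both parts are standard two-point arguments; compare Davies and Gather (2005) and Chen et al. (2018).

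(a) Choose a unit vector $\delta$ and $a\in\mathbb R$ with $P(\xi_1'\delta\ne a)<2\liminf\tau$. Compare $\beta=0$ with $\beta=3C\delta$. Choose the effects so that $y_i=\varepsilon_i$ in the first case and $y_i=3C(\xi_i'\delta-a)+\varepsilon_i$ in the second. With probability tending to one, the samples differ in at most $2\lfloor\tau n\rfloor$ rows. Both can then be turned into the same observed sample.

(b) Compare $\beta=0$ with $\beta=te_1$. Choose the effects so that $y_i=\varepsilon_i$ or $y_i=t\xi_{i1}+\varepsilon_i$. For $t=c'n^{-1/2}$ with $c'$ small, the two laws are within total variation distance $1/2$ by Pinsker's inequality. For $t=c'\tau$, couple each pair of rows so that they differ with probability at most $tE|\xi_{11}|$. By Markov's inequality, with probability at least $1/2$ the adversary can turn one sample into the other. In either case, the error is at least $t/2$ with probability at least $1/4$ under one of the two laws. □

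### A.7 Proof of Theorem 4

Take $C$ to be an integer and let $\beta\in\{0,3C\}$. Let $H=2^L$ and $\nu>0$ be constants chosen below. Covariates that the construction does not need are given a single level.

*1. Three controls.* Draw $(u_i,v_i,w_i)$ uniformly from $\{1,\dots,m\}^3$. For $0\le l<L$, draw independent uniform secrets $A^{1l},A^{2l},A^{3l}\in\{0,1\}^m$ and independent bits $e_{il}$ with mean $\nu$. Put
$$T_i=\sum_{l<L}2^l(A^{1l}_{u_i}+A^{2l}_{v_i}+A^{3l}_{w_i}),\qquad E_i=\sum_{l<L}2^le_{il}.$$
The vector $T$ is additive, and each $T_i$ is a sum of three independent uniform variables on $\{0,\dots,H-1\}$. The observed response is
$$y_i^*=(x_i\beta+\varepsilon_i+T_i+E_i)\bmod H.\tag{8}$$

For (a), let the clean response be $y_i=x_i\beta+\varepsilon_i+T_i-H$. It equals $y_i^*$ if $E_i=0$ and $H+1\le T_i\le2H-3C-1$. As $L\to\infty$, the probability of the latter event tends to $2/3$. This is the probability that a sum of three $U[0,1]$ variables lies in $[1,2]$. Choose $L$ large and then $\nu$ small, so that these sufficient conditions fail with probability less than $\tau$.

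*2. More controls.* For (b), let $r$ be the largest odd integer with $2r+3\le d$. Then $2/(r+1)\le4/(d-4)$. Let $\pi_0$ give mass $1/(r+1)$ to the zero vector in $\{0,1\}^r$, and spread the rest uniformly over the vectors with $(r+1)/2$ ones. Under $\pi_0$, one given bit equals one with probability $1/2$, and two given bits do so with probability $1/4$. Let $\pi$ mix $\pi_0$ with the uniform law, with weight $\nu$ on the latter. Then $\pi$ is covered by Assumption 4.

Attach to each row two planted clauses for $\pi$, one from each of two independent systems. Flip all bits $c$ of the first clause if $T_i\ge H$. Flip all bits of the second if $T_i\ge2H$. Position $j$ of each clause defines a new covariate with level $(u_j,c_j)$ and effect $H(A^j_{u_j}\oplus c_j)$.

Except with probability at most $1/(r+1)+\nu$, the effects of a clause sum to $H(r+1)/2$ if it is not flipped and to $H(r-1)/2$ if it is. Let the clean response be $x_i\beta+\varepsilon_i+T_i-H(r+1)$ plus the $2r$ new effects. When neither clause is exceptional, this equals
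$$x_i\beta+\varepsilon_i+(T_i\bmod H).$$
It agrees with (8) if also $E_i=0$ and $1\le T_i\bmod H\le H-3C-1$. These conditions fail with probability at most
$$2/(r+1)+(L+2)\nu+(3C+1)/H,$$
which is less than $\tau$ for suitable $L$ and $\nu$.

In both cases, the failure indicators of two rows are conditionally independent, with unchanged means, when the rows share none of their first three levels. They share one with probability at most $3/m$. By Chebyshev's inequality, at most $\tau n$ responses are altered with probability tending to one.

*3. Hiding the slope.* We modify the observed sample in a bounded number of steps. By Assumption 4, each step changes the acceptance probability of a polynomial time test by $o(1)$.

In case (b), first replace each of the two planted systems by null clauses. The reduction draws the secrets of part 1 itself, so it can perform the flips. Flipped null clauses are uniform and independent of everything else.

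Next, for $0\le l\le L$, let $S_i^{(l)}$ be the sum of the terms of $T_i+E_i$ with index below $l$, plus $2^lU_i$, modulo $H$. Here the $U_i$ are independent and uniform on $\{0,\dots,2^{L-l}-1\}$. Thus $S_i^{(L)}$ is $T_i+E_i$ modulo $H$, while $S_i^{(0)}$ is uniform.

The law of $S^{(l+1)}$ depends on the terms with index $l$ only through the parities
$$A^{1l}_{u_i}\oplus A^{2l}_{v_i}\oplus A^{3l}_{w_i}\oplus e_{il}.$$
Replacing these by uniform bits gives $S^{(l)}$. Such parities are obtained as $c_1\oplus c_2\oplus c_3$ from planted clauses, when $\pi$ is uniform given the parity and odd parity has probability $\nu$. Null clauses give uniform bits. The reduction draws the lower terms itself. Hence $S^{(l+1)}$ and $S^{(l)}$ are indistinguishable, jointly with the labels.

After these steps, the response is $(x_i\beta+\varepsilon_i+S_i^{(0)})\bmod H$. It is uniform on $[0,H)$ and independent of the regressors and labels, whatever the value of $\beta$.

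*4. Conclusion.* The probability of $\hat\beta\le3C/2$ differs by $o(1)$ between $\beta=0$ and $\beta=3C$. For one of these values, the error therefore exceeds $C$ with probability at least $1/2-o(1)$. Let the adversary do nothing when more than $\tau n$ changes would be needed, which costs $o(1)$. Finally, fix labels and effects for which the error probability is at least its average. They were drawn independently of $(x_i,\varepsilon_i)$, so the distributional assumptions are retained. □

### A.8 Proof of Theorem 5

We use the following result of O'Donnell et al. (2015). Under the Unique Games Conjecture, for each $\theta>0$ there is $B_0$ with the following property. For lists of equations $z_u-z_v=c$, with $u\ne v$ and integers $|c|\le B_0$, it is NP-hard to distinguish lists where integers can satisfy a share $1-\theta$ from lists where they cannot satisfy more than $\theta/4$. Take $\theta=\tau/2$ and $B=2B_0$.

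*1. Two sets of variables.* Replace each equation by $a_u+a'_v=c$. In the first case, a share $1-\theta$ can still be satisfied. Suppose real $a,a'$ satisfy a share $F$. Then so do $\lfloor a\rfloor,\lceil a'\rceil$. Choosing each $z_u$ at random from $\lfloor a_u\rfloor$ and $-\lceil a'_u\rceil$ satisfies a share at least $F/4$ of the original list on average. In the second case, real values therefore satisfy a share at most $\theta$.

*2. A sample from two formulae.* Suppose an estimator has error at most an integer $C\ge1$ on the stated samples. Map two Boolean formulae to lists as in part 1, with right-hand sides $c^0_e$ and $c^1_f$. Create one row for each pair of equations $(e,f)$. Its first label is the pair of left variables, and its second label is the pair of right variables. Put
$$x_{ef}=c^0_e-c^1_f,\qquad y^*_{ef}=3Cc^0_e.$$
Repeat all rows equally often so that $p\le\tau n$.

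If only formula 0 is satisfiable, $y^*$ is additive outside a share $\theta$ of the rows, so we may take $\beta=0$. If only formula 1 is satisfiable, the same is true of $y^*-3Cx=3Cc^1$, so we may take $\beta=3C$.

Consider the first of these cases; the second is symmetric. If $x$ is additive on a share $F$ of the rows, then $c^1$ is additive on a share at least $F-\theta$. Fixing a suitable $e$ gives real values that satisfy a share $F-\theta$ of list 1. Hence $F\le2\theta=\tau$, and the sample is of the stated kind.

*3. Conclusion.* Comparing $\hat\beta$ with $3C/2$ selects the satisfiable formula whenever exactly one of the two is satisfiable. As in Selman (1979), apply this selection to the two restrictions of a formula obtained by fixing one variable, and repeat. Satisfiability is preserved at every step, so this decides it in polynomial time. That contradicts P $\ne$ NP. □

## References

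Abascal, J., Guruswami, V., and Kothari, P. K. (2021). Strongly refuting all semi-random Boolean CSPs. *Proceedings of SODA*.

Alekhnovich, M. (2003). More on average case vs approximation complexity. *Proceedings of FOCS*.

Aquaro, M. and Čížek, P. (2013). One-step robust estimation of fixed-effects panel data models. *Computational Statistics & Data Analysis*, 57.

Bakshi, A. and Prasad, A. (2021). Robust linear regression: Optimal rates in polynomial time. *Proceedings of STOC*.

Bandeira, A. S., Chen, Y., and Singer, A. (2015). Non-unique games over compact groups and orientation estimation in cryo-EM. arXiv:1505.03840.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *Proceedings of COLT*.

Bramati, M. C. and Croux, C. (2007). Robust estimators for the fixed effects panel data model. *Econometrics Journal*, 10.

Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 46.

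Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *Journal of Econometrics*, 115.

Davies, P. L. and Gather, U. (2005). Breakdown and groups. *Annals of Statistics*, 33.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *Proceedings of STOC*.

Feldman, V., Perkins, W., and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165.

Hao, O. and Nielsen, B. (2026). Robustness properties of least trimmed squares with categorical covariates. Nuffield College Economics Discussion Paper 2026-W01.

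Hsieh, J.-T., Kothari, P. K., and Mohanty, S. (2023). A simple and sharper proof of the hypergraph Moore bound. *Proceedings of SODA*.

Khot, S. (2002). On the power of unique 2-prover 1-round games. *Proceedings of STOC*.

Kimmel, S., Low, G. H., and Yoder, T. J. (2015). Robust calibration of a universal single-qubit gate set via robust phase estimation. *Physical Review A*, 92.

Kolla, A., Makarychev, K., and Makarychev, Y. (2011). How to play unique games against a semi-random adversary. arXiv:1104.3806.

Koller, M. and Stahel, W. A. (2017). Nonsingular subsampling for regression S estimators with categorical predictors. *Computational Statistics*, 32.

Maronna, R. A. and Yohai, V. J. (2000). Robust regression with both continuous and categorical predictors. *Journal of Statistical Planning and Inference*, 89.

Meng, X., Gómez, A., and Mazumder, R. (2026). Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.

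Mili, L. and Coakley, C. W. (1996). Robust estimation in structured linear regression. *Annals of Statistics*, 24.

Müller, C. H. (1995). Breakdown points for designed experiments. *Journal of Statistical Planning and Inference*, 45.

O'Donnell, R., Wu, Y., and Zhou, Y. (2015). Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. *ACM Transactions on Computation Theory*, 7.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79.

Selman, A. L. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.

Xie, Y. (2026). What the machine invented: Mining new mathematical instruments from OpenAI's October 2026 release of AI-generated mathematics. arXiv:2610.17090.
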